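\documentclass[journal,onecolumn,12pt,draftclsnofoot]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}
\title{The Minimum Peak Age of Information in High-Mobility Poisson Networks and the Backoff Needed to Approach It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dense Internet of Things (IoT) networks must keep information fresh under strong interference. For a high-mobility Poisson network with unit-size buffers, Sun \emph{et al.} minimized a fixed-point formula for the peak age of information (AoI) over the packet arrival rate and the channel access probability. Their minimum $A_p^*$ is asymptotically linear in the node density. We study the long-run AoI of the stochastic network itself. It has $n$ links on a torus, Rayleigh fading, positive noise and positions redrawn in every slot, and $n\to\infty$ at fixed density after the time average is taken. We prove that, at every density, $A_p^*$ is the optimum over all protocols that retransmit a packet until delivery and do not observe the current positions or fading. This includes centralized protocols with power control. In dense networks, however, the two parameters cannot reach $A_p^*$. The values recommended by the fixed-point analysis give a peak AoI that is exponential in the density, and every choice loses at least a constant factor. A backoff driven by each link's own acknowledgments approaches $A_p^*$ at every density. In the dense limit, the relative excess of the best $m$-stage backoff is $\Theta(\zeta^m)$ for an explicit $\zeta<1$. With more regular arrivals, backoff approaches the optimal dense-limit slopes of the peak and the average AoI simultaneously.
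\end{abstract}

\section{Introduction}
Monitoring and control over the Internet of Things (IoT) depend on status updates that lose value as they get older. Their freshness is measured by the \emph{Age of Information} (AoI) \cite{kyg}, which is the age of the newest update held by the receiver. When many links share one band, frequent updates also create interference. A basic design question is therefore how small the AoI can be made, and by how simple a protocol.

This question has mostly been studied on the collision channel with $n$ sources. Slotted ALOHA has average AoI of about $en$ \cite{ky}. An age threshold reduces this to $1.4169n$ \cite{yu}, and adapting to collision feedback gives $en/2$ \cite{chen}. With broadcast feedback the sources can even settle into a collision-free schedule \cite{sata}. The peak AoI of slotted ALOHA was optimized in \cite{zhan}, and backoff schemes were compared in \cite{buratto}. These models contain no path loss or spatial reuse.

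For Poisson bipolar networks with high mobility, the closest work is that of Sun \emph{et al.} \cite{sun}. Each link has a unit-size buffer, receives packets at rate $\xi$, and transmits with probability $q$ until it succeeds. Theorem 4 of \cite{sun} minimizes the peak AoI over $(q,\xi)$. The minimizer has $q=1$, and the minimum $A_p^*$ is asymptotically linear in the density. Zhao \emph{et al.} \cite{tsa} later optimized age-threshold ALOHA with a fresh sample at every attempt. They found the same slope for the peak AoI and half of that slope for the average AoI. Both papers optimize within a two-parameter family and evaluate the AoI at a root of a fixed-point equation. Both observe that this equation can have two stable roots. This leaves open whether other protocols do better, and whether the computed values are attained in the long run.

We answer both questions for the optimum of \cite{sun}. We work with $n$ links on a torus, make no independence approximation between the queues, and let $n\to\infty$ after taking the time average. Protocols may use the entire past, but not the positions or fading of the current slot. The results are as follows.
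\begin{enumerate}
\item At every density, no protocol that retransmits until delivery beats $A_p^*$, even with central control and power control. If packets may be replaced, the peak AoI found in \cite{tsa} is optimal in the same sense (Theorem \ref{th:conv}).
\item In dense networks, the optimal parameters of \cite{sun} give a long-run peak AoI that is exponential in the density (Theorem \ref{th:fail}).
\item At every density, an explicit decentralized backoff approaches $A_p^*$ (Theorem \ref{th:ach}).
\item In the dense limit, the relative excess of the best $m$-stage backoff is of exact order $\zeta^m$, where $\zeta$ is the failure probability at maximum throughput (Theorem \ref{th:stages}). The case $m=0$ is the family of \cite{sun}.
\item In the dense limit, backoff with more regular arrivals approaches both slopes of \cite{tsa} at once, in the long run and without replacing packets. No protocol has smaller slopes (Theorem \ref{th:avg}).
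\end{enumerate}

Several ingredients are classical. The bistability of ALOHA goes back to \cite{ch,kl}. Its large deviations were studied in \cite{cfm}, and metastability under an interference model in \cite{aab}. The dominant equilibrium of threshold ALOHA on the collision channel was identified in \cite{yu}. Retry limits and backoff are known remedies \cite{smy,ld}. We pass from a limiting recursion to stationary laws as in \cite{bmp}, and we compare entry and exit costs in the manner of Freidlin and Wentzell \cite{fw}. Our power-control bound is related to the study of on--off policies in \cite{zh}.

Section \ref{sec:model} sets up the model, and Section \ref{sec:p} gives the estimates on successful transmissions. Section \ref{sec:peak} contains the results on the peak AoI. Section \ref{sec:disc} treats the average AoI and discusses the scope of the results, and Section \ref{sec:concl} concludes. Proofs are in the appendices.

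\section{System Model and Preliminary Analysis}\label{sec:model}
There are $n$ links on a flat square torus of area $n/\lambda$. In each slot the transmitters are placed independently and uniformly, which is a Poisson process of density $\lambda$ conditioned on its number of points. Each receiver is at distance $R$ from its transmitter in an independent random direction. Positions are independent across slots. Each link has a buffer for one packet. Within a slot, arrivals come first, then transmissions, then error-free acknowledgments.

\subsection{Signal-to-Interference-plus-Noise Ratio}
Let $P_j\in[0,1]$ be the power of transmitter $j$, with $P_j=0$ if it is silent. Link $i$ succeeds if
\begin{equation}
\frac{P_ih_{ii}R^{-\alpha}}{\sum_{j\ne i}P_jh_{ij}d_{ij}^{-\alpha}+\gamma^{-1}}>\theta .
\end{equation}
Here $d_{ij}$ is the torus distance from transmitter $j$ to receiver $i$, $\alpha>2$, and $0<\gamma<\infty$. The gains $h_{ij}$ are unit-mean exponential variables, independent over pairs and slots. Put
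\[
\delta=\tfrac2\alpha,\quad c=\pi\theta^\delta\Gamma(1+\delta)\Gamma(1-\delta),\quad L=\lambda cR^2,\quad K=\theta R^\alpha/\gamma>0,\quad v=n/L .
\]
Thus $L$ is the normalized density and $v$ is the normalized area. A slot with $k$ transmitters has \emph{load} $x=k/v$. We write
\[
p(x)=e^{-K-x},\qquad z(x)=1-p(x),\qquad g(x)=xp(x),\qquad \zeta=z(1)=1-e^{-1-K}.
\]
The function $g$ increases on $[0,1]$ and has maximum $g(1)=e^{-1-K}$. The parameters $\alpha,\theta,K$ are fixed throughout, and constants may depend on them. The symbol $o(1)$ refers to $n\to\infty$ at fixed $L$.

\subsection{Access Protocols}
A \emph{protocol} is any rule that chooses when packets enter the buffers, which links transmit, and with which powers. It may be centralized, randomized and time-varying, and it may use the whole past. It may not use the positions or fading of the current or future slots. It is \emph{non-discarding} if a link that has transmitted a packet sends no other packet until that one is delivered.

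An \emph{$m$-stage backoff} has parameters $\xi,q_0,\dots,q_m\in(0,1]$. Arrivals are independent Bernoulli($\xi$) processes, and an arrival that finds a full buffer is rejected. A packet that has failed $j$ times is at stage $\min\{j,m\}$. A packet at stage $j$ is sent with probability $q_j$ in each slot, at unit power. This protocol is decentralized and non-discarding. The case $m=0$ is the protocol of \cite{sun}.

\subsection{Performance Metric}
For a given link, let $T_k$ be the number of slots from the arrival to the delivery of its $k$th delivered packet, both included. Let $Y_k$ be the time between deliveries $k-1$ and $k$. The age $A_i(t)$ of link $i$ is reset to $T_k$ by the $k$th delivery and otherwise grows by one per slot. Following the convention of \cite[Lemma 2]{sun} for the peaks, define
\[
A_{p,i}=\limsup_{J\to\infty}\frac1J\sum_{k=1}^J(T_k+Y_{k+1}),\qquad \bar A_i=\limsup_{t\to\infty}\frac1t\sum_{u=1}^tA_i(u),
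\]
with $A_{p,i}=\infty$ if there are finitely many deliveries. The \emph{peak AoI} $A_p$ and the \emph{average AoI} $\bar A$ are the means of these quantities over the $n$ links.

Under a backoff the network is a finite Markov chain. The state in which all links hold a new packet is reachable from every state. Hence the stationary law is unique and symmetric in the links, and $A_p$ does not depend on the initial state. Let $N$ be the stationary number of full buffers at the access instant, let $S$ be the number of successes in that slot, and put $\rho=E[N]/n$. Little's law and the flow balance $E[S]=\xi(n-E[N]+E[S])$ give
\begin{equation}\label{eq:Ap}
A_p=\frac{n+E[N]}{E[S]}=\frac1\xi-1+\frac{2E[N]}{E[S]} .
\end{equation}

\section{Probability of Successful Transmission}\label{sec:p}
In this section the set of transmitters and their powers are given, and probabilities refer to the positions and fading of one slot. The first lemma is a finite version of the standard Poisson formula \cite{bbm}.

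\begin{lemma}\label{lem:p}
(a) With $k$ transmitters of unit power, each succeeds with probability $(1+o(1))p(k/v)$, uniformly in $k\le n$.

(b) For arbitrary powers let $u_i=vP_i^\delta/\sum_jP_j^\delta$. Transmitter $i$ succeeds with probability at most $p(1/u_i)+\varepsilon_n$, where $\varepsilon_n\to0$ does not depend on the powers.
\end{lemma}

The long-run AoI depends on rare events, so we also need exponential bounds. It is important that their constants do not depend on the density.

\begin{lemma}\label{lem:conc}
There are constants $c_0,C_0>0$, independent of $L$, such that the following holds for all large $v$. Suppose that $k\ge1$ links transmit at unit power, and let $S_J$ be the number of successes in a subset $J$ of them. Then, for $w>0$,
\begin{align}
P\big(|S_J-E[S_J]|>w\big)&\le4e^{-c_0w^2/k},\label{eq:conc}\\
E[e^{S}]&\le\exp\big\{C_0v\,e^{-c_0k/v}\big\}.\label{eq:mgf}
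\end{align}
\end{lemma}
\begin{proof}
Both lemmas are proved in Appendix \ref{app:p}.
\end{proof}

\section{Peak Age of Information}\label{sec:peak}
In our notation, the optimum in \cite[Theorem 4]{sun} is
\begin{equation}\label{eq:Astar}
A_p^*=\Big(1+\frac L{x_*}\Big)e^{K+x_*},\qquad x_*=\min\Big\{L,\ \frac{2}{1+\sqrt{1+4/L}}\Big\}.
\end{equation}
The corresponding parameters are $q=1$ and $\xi=\xi^*$, where
\begin{equation}\label{eq:xistar}
\frac1{\xi^*}=1+\frac{L-x_*}{g(x_*)},\qquad\text{so that}\qquad A_p^*=\frac1{\xi^*}-1+\frac2{p(x_*)} .
\end{equation}
The load $x_*$ minimizes $(1+L/x)e^{K+x}$ over $0<x\le L$, and $A_p^*/L\to e^{1+K}$ as $L\to\infty$. We first bound all protocols from below. We then examine the parameters \eqref{eq:xistar}, and finally we tune the backoff.

\subsection{Lower Bound for All Protocols}
\begin{theorem}\label{th:conv}
Fix $L>0$ and let $x_0=\min\{1,L\}$. The following bounds hold almost surely, with $o(1)$ terms that do not depend on the protocol.

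(a) Every non-discarding protocol has $A_p\ge A_p^*-o(1)$.

(b) Every protocol has $A_p\ge1+L/g(x_0)-o(1)$ and $\bar A\ge L/(2g(x_0))-o(1)$.
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:conv}.
\end{proof}

The first bound in (b) is the value in \cite[Theorem 3]{tsa}, where peaks are read one slot earlier. It is attained by sending a fresh sample with probability $x_0/L$ in every slot. Attaining (a) is harder, because failed packets stay in the network and add to the load.

\subsection{Joint Tuning of $q$ and $\xi$ in the Long Run}
Put $b_0=g(1)/2$. The next lemma shows that the network becomes congested unless arrivals are rare or some stage has an access probability of order $1/L$.

\begin{lemma}\label{lem:jam}
There is a constant $a_0$, independent of $L$ and $m$, with the following property. If a backoff has $\xi\ge b_0/L$ and $\min_jq_j\ge a_0/L$, then $P(N\le n/2)=o(1)$, uniformly over such backoffs.
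\end{lemma}

\begin{theorem}\label{th:fail}
For $m=0$, $q_0=1$ and $\xi=\xi^*$, both $\liminf_nA_p$ and $\limsup_nA_p$ are asymptotic to $2e^{K+L}$ as $L\to\infty$.
\end{theorem}
\begin{proof}
The lemma and the theorem are proved in Appendix \ref{app:fail}.
\end{proof}

The value $2e^{K+L}$ is also the limiting peak AoI of the untuned network with $q=\xi=1$. Theorem \ref{th:fail} does not contradict the calculation in \cite{sun}, which is correct at the favorable root of the fixed-point equation. It shows that a large dense network spends almost none of its time at that root.

\subsection{Optimal Peak AoI with Backoff}
Let $A_p^{(m)}$ be the infimum of $A_p$ over all $m$-stage backoffs in the network of $n$ links. The parameters may depend on $n$ and $L$. For the upper bounds it suffices to use the \emph{two-level backoff}
\begin{equation}\label{eq:two}
q_0=\dots=q_{m-1}=1,\qquad q_m=a/L,\qquad 0<a\le\tfrac12,\quad m\ge1 .
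\end{equation}

\begin{theorem}\label{th:ach}
For every $L>0$,
\[
\lim_{m\to\infty}\liminf_{n\to\infty}A_p^{(m)}=\lim_{m\to\infty}\limsup_{n\to\infty}A_p^{(m)}=A_p^* .
\]
Hence the infimum of $E[A_p]$ over all non-discarding protocols tends to $A_p^*$ as $n\to\infty$. If $L\le1/2$, the limit is attained by $\xi=1$ and $q_j=1$ for all $j$. If $L>1/2$, it is approached by \eqref{eq:two} with $\xi=\xi^*$ and $a=\zeta^m/(2m)$.
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:ach}.
\end{proof}

Thus a counter of a link's own failures does as well, in the limit, as a central controller with power control. The rule $q=1$ of \cite{sun} is kept for the first $m$ attempts of each packet and dropped afterwards.

\subsection{Optimal Tuning with $m$ Stages}
The next theorem determines the cost of a limited number of stages, up to constant factors.

\begin{theorem}\label{th:stages}
There are constants $0<C_-<C_+$, depending only on $\alpha,\theta,K$, such that for every $m\ge0$ and all $L$ above a threshold $L_m$,
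\begin{equation}\label{eq:stages}
1+C_-\zeta^m\ \le\ \liminf_{n\to\infty}\frac{A_p^{(m)}}{e^{1+K}L}\ \le\ \limsup_{n\to\infty}\frac{A_p^{(m)}}{e^{1+K}L}\ \le\ 1+C_+\zeta^m .
\end{equation}
The lower bound holds for every $L>0$. For all large $m$, the upper bound is achieved by \eqref{eq:two} with $a=1/2$ and $\xi=e^{-1-K}/((1+\zeta^m)L)$.
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:stages}.
\end{proof}

With $m=0$, the theorem shows that no choice of $(q,\xi)$ has the slope $e^{1+K}$ of $A_p^*$. In the dense limit, a relative excess $\varepsilon$ requires $\ln(1/\varepsilon)/\ln(1/\zeta)+O(1)$ stages, and this many suffice. In particular, the number of stages need not grow with the density.

\section{Average Age of Information and Discussions}\label{sec:disc}
The average AoI also depends on how regular the deliveries are. We therefore allow \emph{$r$-phase arrivals}. Each link has an independent clock on $\{0,\dots,r-1\}$ that advances cyclically with probability $r\xi<1$ per slot. A packet arrives whenever the clock advances from phase $r-1$. The case $r=1$ is the Bernoulli process. The stationary law is still unique, and the first equality in \eqref{eq:Ap} still holds.

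\begin{theorem}\label{th:avg}
For every $\varepsilon>0$ there are $r,m,a,b$, independent of $L$ and $n$, with the following property. For all large $L$, the backoff \eqref{eq:two} with $r$-phase arrivals of rate $\xi=b/L$ satisfies
\[
\limsup_{n\to\infty}A_p\le(1+\varepsilon)e^{1+K}L,\qquad \limsup_{n\to\infty}\bar A\le(1+\varepsilon)\frac{e^{1+K}L}{2}.
\]
For $L\ge1$, no protocol satisfies either bound with a negative $\varepsilon$.
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:avg}.
\end{proof}

The results have three limitations. First, they concern the time average followed by $n\to\infty$. The transition behind Theorem \ref{th:fail} is a rare event, so a network that starts empty can perform well for a long time. The proofs of Theorems \ref{th:stages} and \ref{th:avg} also give no useful bound on the time needed to recover from congestion. Second, the thresholds on $L$ in these two theorems come from a compactness argument and are not explicit. Third, the lower bounds use the independence of positions across slots. They do not apply to static networks, or to transmitters that know their current position or channel.

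\section{Conclusion}\label{sec:concl}
For large high-mobility networks without current position or channel information, the closed form of \cite{sun} is the optimal long-run peak AoI over all non-discarding protocols. In dense networks it cannot be reached by tuning the arrival rate and a single access probability. A two-level backoff approaches it at every density, and in the dense limit the least relative excess with $m$ stages is $\Theta((1-e^{-1-K})^m)$. The exact constant in this law and the case of finite mobility remain open.

\appendices
\section{Proof of Lemmas \ref{lem:p} and \ref{lem:conc}}\label{app:p}
Let $\kappa(u)=(1+|u|^\alpha/(\theta R^\alpha))^{-1}$, so that $\int_{\mathbb R^2}\kappa=cR^2$. Let $Q_n$ be the centered square of area $n/\lambda$.

\emph{Lemma \ref{lem:p}.} Averaging over fading and positions shows that transmitter $i$ succeeds with probability
\[
e^{-K/P_i}\prod_{j\ne i:\,P_j>0}\big(1-\beta_n(P_j/P_i)\big),\qquad \beta_n(w)=\frac\lambda n\,w^\delta\int_{w^{-1/\alpha}Q_n}\kappa .
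\]
Since $n\beta_n(1)\to L$, part (a) follows. If $P_i<1/\ln n$, the probability is at most $n^{-K}$. Otherwise all ratios $w=P_j/P_i$ are at most $\ln n$. For such $w$ we have $\beta_n(w)\ge(1-\eta_n)Lw^\delta/n$, with $\eta_n\to0$ independent of $w$. The probability is then at most $\exp\{-K+L/n-(1-\eta_n)/u_i\}$. Part (b) follows because $\sup_{x\ge0}(e^{-(1-\eta)x}-e^{-x})\to0$ as $\eta\downarrow0$.

\emph{Lemma \ref{lem:conc}.} Let $X_i$ and $X_i'$ be the positions of transmitter and receiver $i$. Given all positions, the links succeed independently, with probabilities $\pi_i=e^{-K}\prod_{j\ne i}(1-\kappa(X_j-X_i'))$. Divide the torus into $M\le4cv$ equal square cells with side in $[R/2,R]$. If $X_j$ is in the cell of $X_i$, then $|X_j-X_i'|\le3R$, so its factor in $\pi_i$ is at most $\omega=(1+\theta3^{-\alpha})^{-1}<1$. A cell with $h$ transmitters therefore satisfies
\begin{equation}\label{eq:cell}
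\sum_{i\text{ in the cell}}\pi_i\le h\omega^{h-1}\le C_1\omega^{h/2},
\end{equation}
where $C_1$ depends only on $\omega$.

Adding a link $l$ to any configuration changes $\sum_{i\in J}\pi_i$ by at most $1+\sum_i\pi_i\kappa(X_l-X_i')$, where the $\pi_i$ are the values before the addition. There are $O(j+1)$ cells at distance between $jR$ and $(j+1)R$ from $X_l$, and for their links $\kappa(X_l-X_i')=O((j+1)^{-\alpha})$. By \eqref{eq:cell} and $\alpha>2$, the change is bounded by a constant. The same then holds for moving a link.

McDiarmid's inequality \cite{mcd} concerns a function of $k$ independent variables that changes by at most $D$ when one variable changes. It states that the function deviates from its mean by more than $w$ with probability at most $2e^{-2w^2/(kD^2)}$. Apply it to $\sum_{i\in J}\pi_i$, and then to $S_J$ given the positions. This proves \eqref{eq:conc}.

For \eqref{eq:mgf}, let $h_1,\dots,h_M$ be the cell counts and put $C_2=e^{2C_1}-1$. By \eqref{eq:cell} and convexity,
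\[
E[e^S\mid\text{positions}]\le e^{2\sum_i\pi_i}\le\prod_{l=1}^M\big(1+C_2\omega^{h_l/2}\big).
\]
For a set $I$ of cells,
\[
E\prod_{l\in I}\omega^{h_l/2}=\big(1-|I|(1-\sqrt\omega)/M\big)^k\le e^{-|I|(1-\sqrt\omega)k/M}.
\]
Expanding the product gives $E[e^S]\le(1+C_2e^{-(1-\sqrt\omega)k/M})^M$. Since $M\le4cv$, this proves \eqref{eq:mgf}.

\section{Proof of Theorem \ref{th:conv}}\label{app:conv}
For $0<x\le1$ and $u>0$, the bound $e^w\ge1+w$ and the convexity of $1/w$ give
\begin{equation}\label{eq:tan}
e^{x-1/u}\le\frac1{(1-x)+x\cdot\frac1{xu}}\le1-x+x^2u .
\end{equation}
Set $u_i(t)=0$ when link $i$ is silent. Then $\sum_iu_i(t)\le v$ in each slot. Let $d_i$, $\bar e_i$ and $\bar u_i$ be the limits of the delivery rate, the attempt rate and the time average of $u_i$, along a sequence of horizons on which all of them converge. By the strong law for bounded martingale differences, the delivery rate and the time average of the conditional success probability differ by a vanishing amount, almost surely. Lemma \ref{lem:p}(b) and \eqref{eq:tan} then give
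\begin{equation}\label{eq:di}
d_i\le p(x)\big[(1-x)\bar e_i+x^2\bar u_i\big]+\varepsilon_n\quad\text{for all }x\in(0,1],\qquad \frac1n\sum_i\bar u_i\le\frac1L .
\end{equation}

(a) Suppose that $A_{p,i}<\infty$. Let $J-1$ be the number of deliveries of link $i$ up to time $t$. Every attempt up to $t$ belongs to one of the first $J$ delivered packets, so $\sum_{k\le J}T_k$ is at least the number of these attempts. Also $\sum_{k\le J}Y_{k+1}$ is at least $t$ minus the time of the first delivery. Dividing by $t$ gives
\begin{equation}\label{eq:path}
1+\bar e_i\le A_{p,i}\,d_i .
\end{equation}

We now choose $x$ separately for each link. For $0\le u<2$, let $x(u)\in(\frac12,1]$ solve $x^2u=1-x$, and put $\sigma(u)=(1-x)p(x)$. For $u\ge2$, let $x(u)=1/u$ and put $\sigma(u)=p(x)/2$. Then $x(1/L)=x_*$ and $\sigma(1/L)=1/A_p^*$. Taking $x=x(\bar u_i)$ in \eqref{eq:di} gives
\[
d_i\le(1+\bar e_i)\sigma(\bar u_i)+\varepsilon_n .
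\]
For $\bar u_i\ge2$ this step uses $(1-\bar e_i)(\frac12-x)\ge0$. With \eqref{eq:path} we obtain $1/A_{p,i}\le\sigma(\bar u_i)+\varepsilon_n$, which also holds if $A_{p,i}=\infty$.

The function $\sigma$ is continuous, and differentiation gives $\sigma'(u)=x^2\max\{x,\frac12\}p(x)$ at $x=x(u)$. This expression is positive and increasing in $x\in(0,1]$, while $x(u)$ is decreasing. So $\sigma$ is increasing and concave. By Jensen's inequality,
\[
\frac1{A_p}\le\frac1n\sum_i\frac1{A_{p,i}}\le\sigma(1/L)+\varepsilon_n=\frac1{A_p^*}+\varepsilon_n .
\]

(b) Take $x=x_0$ in \eqref{eq:di} and use $\bar e_i\le1$. This gives $\frac1n\sum_id_i\le g(x_0)/L+\varepsilon_n$. Since $T_k\ge1$, the counting argument above gives $A_{p,i}\ge1+1/d_i$. Moreover, $J-1$ deliveries divide $t$ slots into at most $J$ intervals, so the ages in these slots sum to at least $t^2/(2J)$. Hence $\bar A_i\ge1/(2d_i)$. Jensen's inequality completes the proof.

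\section{Proof of Lemma \ref{lem:jam} and Theorem \ref{th:fail}}\label{app:fail}
We use the following comparison here and in Appendix \ref{app:stages}.

\begin{lemma}\label{lem:cmp}
For each $n$, consider a finite Markov chain with sets of states $G$ and $B$. Let $t_0$ and $0\le\eta_1<\eta_2$ be independent of $n$. Suppose that for all large $n$:

(i) from every state, $G$ is hit within $t_0$ slots with probability at least $e^{-\eta_1n}$;

(ii) from every state of $G$, the chain is in $B$ at time $t$ with probability at most $(t+1)e^{-\eta_2n}$, for every $t\ge0$.

Then the stationary probability of $B$ tends to zero.
\end{lemma}
\begin{proof}
Run the stationary chain for $Jt_0$ slots, where $J=\lceil ne^{\eta_1n}\rceil$. It misses $G$ with probability at most $e^{-n}$. By the strong Markov property, the probability that it ends in $B$ is at most $e^{-n}+(Jt_0+1)e^{-\eta_2n}$.
\end{proof}

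\emph{Lemma \ref{lem:jam}.} Put
\[
C_3=-3\ln(1-e^{-b_0/4}),\qquad \rho_1=\min\Big\{\frac14,\frac1{30C_3}\Big\},\qquad \epsilon=\frac{b_0}{16}.
\]
We take $a_0\ge\max\{16,1/\rho_1\}$. The hypothesis forces $L\ge a_0$. Condition on the current state, and let $N'$ be the next value of $N$. Then $N'\ge N-S+Z$, where $Z$ counts the arrivals at the $n-N$ empty links and is independent of $S$.

Suppose that $N\ge\rho_1n$. The number of transmitters has mean at least $a_0\rho_1v$. By Chernoff's bound it is below $a_0\rho_1v/2$ with probability at most $e^{-a_0\rho_1v/8}$. Thus \eqref{eq:mgf} gives
\[
E[e^S]\le\exp\{C_0ve^{-c_0a_0\rho_1/2}\}+\exp\{(C_0-a_0\rho_1/8)v\}\le e^{\epsilon v},
\]
provided that $a_0$ is a large enough constant and $n$ is large. If also $N\le3n/4$, then $E[e^{-Z}]\le e^{-\xi(n-N)/2}\le e^{-2\epsilon v}$. Consequently
\begin{equation}\label{eq:drift}
E[e^{-N'}]\le\begin{cases}e^{-N-\epsilon v},&\rho_1n\le N\le3n/4,\\ e^{-2n/3},&N>3n/4.\end{cases}
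\end{equation}
Take $G=\{N\ge3n/4\}$ and $B=\{N\le n/2\}$. Start in $G$ and stop on hitting $B$. By \eqref{eq:drift}, the stopped value of $e^{-N}$ at time $t$ has mean at most $(t+1)e^{-2n/3}$. Markov's inequality gives condition (ii) with $\eta_2=1/6$.

For condition (i), suppose first that $N<\rho_1n$. For any set of transmitters, $E[S]\le(g(1)+o(1))v$. So $S\le v$ with probability $1-o(1)$, by \eqref{eq:conc}. Since $L\ge16$, the empty links contain $\lceil2v\rceil$ disjoint groups of $\lceil L/4\rceil$ links. Each group receives a packet with probability at least $1-e^{-b_0/4}$. Hence $N'\ge N+v$ with probability at least $\frac12e^{-C_3v}$. At most $2\rho_1L$ such steps lead to $N\ge\rho_1n$.

In the range $\rho_1n\le N\le3n/4$, \eqref{eq:drift} and Markov's inequality give $N'\ge N+\epsilon v/2$ with probability $1-o(1)$. Thus $G$ is reached in a number of slots that depends only on $L$, with probability at least $2^{-L}e^{-2C_3\rho_1n}\ge e^{-n/12}$ for large $n$. All these bounds are uniform over the backoffs considered, and Lemma \ref{lem:cmp} applies.

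\emph{Theorem \ref{th:fail}.} For $L\ge1$ we have $1/\xi^*\le A_p^*\le(1+L)/g(1)\le L/b_0$. So Lemma \ref{lem:jam} applies when $L\ge a_0$. Let $d=E[S]/n$. Flow balance gives $1-\rho=(1/\xi^*-1)d\le Ld/b_0$. By convexity, $p(Lw)\le p(L)+2(1-w)p(L/2)$ for $w\in[\frac12,1]$. Lemmas \ref{lem:p} and \ref{lem:jam} now give
\[
d\le E[p(LN/n)]+o(1)\le p(L)+\frac{2Lp(L/2)}{b_0}\,d+o(1).
\]
By \eqref{eq:Ap}, $A_p=2/d-(1-\rho)/d\ge2/d-L/b_0$. In the other direction, $E[S]\ge(p(L)-o(1))E[N]$, so $A_p\le L/b_0+2/p(L)+o(1)$. Since $Lp(L/2)\to0$ as $L\to\infty$, both bounds are asymptotic to $2/p(L)$.

\section{Proof of Theorem \ref{th:ach}}\label{app:ach}
We first describe the two-level backoff \eqref{eq:two}. For later use we allow $r$-phase arrivals, and we write $\xi=b/L$.

The \emph{type} of a link consists of its phase and either its stage or the label ``empty''. The vector of the fractions of links of each type lies in a compact simplex. Let $f^{(j)}$ be the number of links at stage $j<m$ divided by $v$, and let $f=\sum_{j<m}f^{(j)}$. Let $s$ be the fraction of links at stage $m$, and put $y=as$. The mean load is $f+y$.

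Let $\Phi$ be the continuous map of the simplex in which each attempt succeeds with probability $p(f+y)$ and all counts are replaced by their means. Lemma \ref{lem:p}(a), inequality \eqref{eq:conc} applied to each type, and Chernoff's bound show that one step of the chain differs from $\Phi$ by $o(1)$ in probability, uniformly in the state. By uniform continuity we obtain the following fact.
\begin{quote}
(F) Over any fixed number of slots, the chain follows the orbit of $\Phi$ up to $o(1)$ in probability, uniformly in the initial state.
\end{quote}
Write $p_t=p(f_t+y_t)$ and $z_t=1-p_t$. Let $\ell_t=z_tf_t^{(m-1)}$ be the flow into stage $m$. Orbits of $\Phi$ satisfy
\begin{equation}\label{eq:mf}
\begin{gathered}
f^{(0)}_{t+1}=\nu_t,\qquad f^{(j+1)}_{t+1}=z_tf^{(j)}_t\quad(j\le m-2),\\
f_{t+1}=z_tf_t-\ell_t+\nu_t,\qquad L(s_{t+1}-s_t)=\ell_t-y_tp_t .
\end{gathered}
\end{equation}
Here $\nu_t$ is $rb$ times the fraction of links that are empty and in phase $r-1$ at the end of slot $t$. For $r=1$ it equals $\xi[L(1-s_{t+1})-z_tf_t+\ell_t]$.

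\begin{lemma}\label{lem:delay}
Fix a two-level backoff and a number $x$. If the stationary law has $P(f+y>x)=o(1)$, then
\[
E[N]\le\frac{1+Lz(x)^m/a}{p(x)}\,E[S]+o(n).
\]
For Bernoulli arrivals it follows that $\limsup_nA_p\le1/\xi-1+2(1+Lz(x)^m/a)/p(x)$.
\end{lemma}
\begin{proof}
Let $k_j$ be the number of attempts at stage $j$ in a slot. Each packet makes one attempt at stage $0$, so $E[k_0]=E[S]$. Flow balance between the stages and Lemma \ref{lem:p}(a) give $E[k_j]\le z(x)^jE[S]+o(n)$ for $j<m$, and $p(x)E[k_m]\le z(x)^mE[S]+o(n)$. The first claim follows from $E[N]=\sum_{j<m}E[k_j]+(L/a)E[k_m]$. For Bernoulli arrivals, $n=E[N]+(1/\xi-1)E[S]$, so $E[S]/n$ stays away from zero. The second claim then follows from \eqref{eq:Ap}.
\end{proof}

The lower bound in Theorem \ref{th:ach} is Theorem \ref{th:conv}(a). If $L\le1/2$ and $\xi=q_j=1$, all links always transmit, and $A_p\to2/p(L)=A_p^*$.

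Now let $L>1/2$, $r=1$, $\xi=\xi^*$ and $a=\zeta^m/(2m)$. Define the nondecreasing function $F(x)=(1-\xi)(x-g(x))+\xi L$. Since $y_t\le a$ and $g\le1$, \eqref{eq:mf} gives
\[
f_{t+1}\le(1-\xi)z_tf_t+\xi L\le F(f_t)+a .
\]
The difference $x-F(x)=(1-\xi)g(x)-\xi(L-x)$ is strictly increasing on $[0,1]$. By \eqref{eq:xistar} it vanishes at $x_*<1$. Fix $x_*<x_1<x_2<1$, and take $m$ so large that $2a\le x_1-F(x_1)$ and $x_1+a<x_2$. Then $f_t\in[x_1,1]$ implies $f_{t+1}\le f_t-a$, and $f_t\le x_1$ implies $f_{t+1}\le x_1$.

Suppose instead that $f>1$ in $m$ consecutive slots. Of the mass at stages below $m$ in the first of these slots, a fraction at least $\zeta^m$ enters stage $m$ during them. So the $\ell_t$ sum to at least $\zeta^m$, while the $y_tp_t$ sum to at most $ma=\zeta^m/2$. Hence $s$ grows by at least $\zeta^m/(2L)$. Since $s\le1$, every orbit reaches $f\le1$ within a time that does not depend on its initial state. It satisfies $f\le x_1$ from $\lceil1/a\rceil$ slots later onward.

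Fact (F) and stationarity now give $P(f+y>x_2)=o(1)$. By Lemma \ref{lem:delay},
\[
\limsup_{n\to\infty}A_p\le\frac1{\xi^*}-1+\frac2{p(x_2)}\Big(1+2mL\Big(\frac{z(x_2)}\zeta\Big)^m\Big).
\]
Let $m\to\infty$ and then $x_2\downarrow x_*$. Since $z(x_2)<\zeta$, the right side tends to $A_p^*$ by \eqref{eq:xistar}.

\section{Proof of Theorem \ref{th:stages}}\label{app:stages}
\subsection{Lower Bound}
Let $0<\eta\le1/4$. Suppose that, along a sequence $n\to\infty$, there are $m$-stage backoffs with $A_p\le(1+\eta)L/g(1)$. It suffices to show that $\eta$ is at least a constant multiple of $\zeta^m$. We pass to a subsequence on which all the bounded means below converge, and we state the inequalities for their limits.

Let $x$ be the random load, $D=\max\{1-x,0\}$ and $\tau=E[S]/v$. By \eqref{eq:Ap} and Lemma \ref{lem:p}(a), $A_p=L(1+\rho)/\tau$ and $\tau=E[g(x)]$. Also $g(x)\le g(1)(1-D^2/2)$, because $(1-D)e^D\le1-D^2/2$. These relations give
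\begin{equation}\label{eq:near}
\rho\le\eta,\qquad \tau\ge b_0,\qquad E[D^2]\le2\eta .
\end{equation}
Since $A_p\ge1/\xi$, we also have $\xi\ge b_0/L$. As $\rho\le1/4$, Lemma \ref{lem:jam} shows that some stage $j$ has $q_j<a_0/L$. We may assume that it is the same stage for all $n$.

Let $k_i$ be the number of attempts at stage $i$, and put $w_i=E[k_i]/v$. Then $w_j\le a_0\rho\le a_0\eta$, and $w_0\ge\tau\ge b_0$. Every failure at a stage $i<m$ is followed by an attempt at stage $i+1$. Moreover $z(x)\ge\zeta-D$, and $k_i/v\le1$ whenever $D>0$. The Cauchy--Schwarz inequality and \eqref{eq:near} therefore give
\[
w_{i+1}\ge\zeta w_i-E[Dk_i/v]\ge\zeta w_i-\sqrt{2\eta w_i}.
\]
This implies $\sqrt{w_{i+1}}\ge\sqrt{\zeta w_i}-\sqrt{2\eta/\zeta}$. Iterating up to $j\le m$, we obtain
\[
\sqrt{a_0\eta}\ge\sqrt{b_0\zeta^m}-\frac{\sqrt{2\eta/\zeta}}{1-\sqrt\zeta},
\]
which is the required bound on $\eta$.

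\subsection{Upper Bound}
The value of $a$ in Appendix \ref{app:ach} is too small to give the order $\zeta^m$. We need $a$ to be independent of $m$, and then $\Phi$ may have fixed points with $f>1$. The next lemma shows that the stationary law gives them no weight.

\begin{lemma}\label{lem:key}
There is $m_0=m_0(K)$ with the following property. Fix $m\ge m_0$, $r\ge1$, $a\in(0,\frac12]$ and $b>0$. Assume that either (A) $r=1$ and $b<g(1)$, or (B) $b<e^{-a}g(1)$. Then, for all large $L$, the backoff \eqref{eq:two} with $r$-phase arrivals of rate $b/L$ has stationary probability $P(f>1)=o(1)$.
\end{lemma}
\begin{proof}
Assume throughout that $L\ge2r$, so that $r\xi\le1/2$. In case (B), choose $\mu>0$ with $b'=(1+2\mu)e^ab<g(1)$. For $i=1,2$, let $V_i$ be the set of states in which every phase holds a fraction less than $(1+i\mu)/r$ of the links. In case (A), put $b'=b$ and let $V_1=V_2$ be the whole simplex. We apply Lemma \ref{lem:cmp} with $G=V_1\cap\{f<1\}$ and $B=\{f>1\}$.

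\emph{Step 1: the cost of leaving $G$.} From a state in $V_2$, the number of arrivals accepted in the next slot is at most a sum of independent Bernoulli variables with total mean at most $b'e^{-y}v$. In case (B), count all arrivals. In case (A), count the arrivals at all links except the silent ones at stage $m$. Their mean is $bv(1-s+as/L)\le bv(1-s/2)\le be^{-y}v$. The same calculation gives
\begin{equation}\label{eq:nu}
\nu_t\le b'e^{-y_t}\quad\text{on }V_2 .
\end{equation}

Suppose also that $f\le1$, and fix $\epsilon=e^{-1/2}(g(1)-b')/4$. We use Chernoff's bound for the attempts at stage $m$ and for the arrivals, and \eqref{eq:conc} with $k\le2v$ for the failures. Outside an event of probability $e^{-c_1v}$, where $c_1>0$ does not depend on $L$, the following hold for large $n$:
\begin{itemize}
\item the load is at most $f+y+\epsilon$;
\item at most $(fz(f+y)+3\epsilon)v$ attempts fail at stages below $m$;
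\item at most $(b'e^{-y}+\epsilon)v$ arrivals are accepted.
\end{itemize}
The next value of $f$ is then at most $f-e^{-y}(g(f)-b')+4\epsilon$. This expression increases with $f$, and at $f=1$ it is at most $1$.

The clocks are independent and their transition matrix is doubly stochastic. So, from $V_1$, the mean fraction in each phase stays below $(1+\mu)/r$. By McDiarmid's inequality, the chain is outside $V_2$ at any given time with probability at most $2re^{-2\mu^2n/r^2}$. In case (A) it never leaves $V_2$. A union bound over time gives condition (ii) in the form $(t+1)e^{-c_2v}$, with $c_2>0$ independent of $L$.

\emph{Step 2: a cheaper perturbation.} Fix $\eta\in(0,1)$ with $3\eta r<c_2$. Call a slot \emph{thinned} if the clocks advance in it with probability $(1-\eta)r\xi$. In \eqref{eq:mf} this multiplies $\nu_t$ by $1-\eta$. The true probability of any event is at least
\[
\Big(\frac{1-r\xi}{1-(1-\eta)r\xi}\Big)^n\ge e^{-2\eta rv}
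\]
times its probability when one prescribed slot is thinned.

We claim that, for all large $L$, every state has an orbit with at most one thinned slot that enters $G$. Assume this for now. The set $G$ is open in the simplex and the maps are continuous. By compactness, finitely many choices of thinned slot and horizon serve all states, with a uniform margin. Fact (F) also holds with a thinned slot. So $G$ is hit within a fixed time with probability at least $\frac12e^{-2\eta rv}\ge e^{-3\eta rv}$. This is condition (i), and the lemma follows. The remaining steps prove the claim.

\emph{Step 3: the limit $L\to\infty$.} Suppose that the claim fails at some state for each $L$ in a sequence tending to infinity. It then fails at every later point of the orbit of that state under $\Phi$. Along this orbit the phase fractions tend to $1/r$, and $V_1$ is preserved by both ordinary and thinned slots. After discarding an initial segment, we may assume that the orbit lies in $V_1$ and that $f_t^{(j)}\le1$, by \eqref{eq:nu}. Since it avoids $G$, it has $f_t\ge1$ for all $t$. By starting at a time when $s$ is close to its supremum, we may also assume that $Ls_t\le Ls_0+1$ for all $t$.

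In one slot, both $s$ and the fraction that defines $\nu_t$ change by $O(1/L)$. Along a subsequence, the orbits therefore converge on every finite horizon, with or without a thinned slot. The limit obeys the recursion for the $f^{(j)}$ in \eqref{eq:mf} with \emph{constant} values $y\le1/2$ and $\nu\le b'e^{-y}$. The unthinned limit orbit satisfies
\begin{equation}\label{eq:frozen}
f_t\ge1,\qquad \sum_{u<t}(\ell_u-yp_u)\le1\qquad\text{for all }t .
\end{equation}

\emph{Step 4: the limit orbit comes arbitrarily close to a fixed point.} Put
\[
\hat p(f)=p(f+y),\qquad \hat z(f)=1-\hat p(f),\qquad \Psi(f)=\nu\sum_{j<m}\hat z(f)^j=\nu\,\frac{1-\hat z(f)^m}{\hat p(f)} .
\]
Let $\phi=\liminf_tf_t\in[1,m]$. The recursion gives $\liminf_tf_t^{(j)}\ge\nu\hat z(\phi)^j$ and $\liminf_t\ell_t\ge\nu\hat z(\phi)^m$. Summing over $j$ gives $\phi\ge\Psi(\phi)$. Now take times along which $f_t\to\phi$. The identity $f_{t+1}=z_tf_t-\ell_t+\nu$ yields $\phi\le\hat z(\phi)\phi-\nu\hat z(\phi)^m+\nu$, that is, $\phi\le\Psi(\phi)$.

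So $\phi=\Psi(\phi)$, and in particular $\nu>0$. Along the chosen times the vector $(f_t^{(j)})_{j<m}$ must converge to the fixed point $(\nu\hat z(\phi)^j)_{j<m}$. Since $\limsup_tp_t=\hat p(\phi)$, the second bound in \eqref{eq:frozen} forces $\nu\hat z(\phi)^m\le\hat p(\phi)/2$. Equivalently,
\begin{equation}\label{eq:leak}
\frac{\phi\,\hat z(\phi)^m}{1-\hat z(\phi)^m}\le\frac12 .
\end{equation}

\emph{Step 5: $\Psi(f)<f$ on $[1,\phi)$.} Let $H(f)=\ln(f/\Psi(f))$, so that $H(\phi)=0$. Since $\Psi(1)\le\nu/\hat p(1)\le b'/g(1)<1$, we have $H(1)>0$ and $\phi>1$. Differentiation gives
\[
H'(f)=\frac1f-1+\chi(f),\qquad \chi=\frac{m\hat p\,\hat z^{m-1}}{1-\hat z^m}=\frac m{\sum_{j<m}\hat z^{-j}}\le\hat z^{(m-1)/2},
\]
where the last step is the inequality of arithmetic and geometric means. On $[1,2]$ we have $\hat z\le z(5/2)<1$, so $\chi'\to0$ as $m\to\infty$, uniformly in $f$ and $y$. Choose $m_0\ge8$ such that $\chi'<1/4$ there for all $m\ge m_0$. Then $H'$ is strictly decreasing on $[1,2]$.

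If $\phi\ge2$, then \eqref{eq:leak} gives $\hat z(\phi)^m\le1/5$. On $[2,\phi]$ we then have $\chi\le5^{-7/16}<1/2$, and so $H'<0$. In all cases $H'$ changes sign at most once on $[1,\phi]$, and only from positive to negative. Since $H(1)>0=H(\phi)$, it follows that $H>0$ on $[1,\phi)$.

\emph{Step 6: one thinned slot suffices.} Start the limit recursion at the fixed point of Step 4 and thin the first slot. By induction, for $t=1,\dots,m$ every $f^{(j)}_t$ is at most its fixed-point value, and $f_t^{(t-1)}$ is strictly smaller. Hence $f_1,\dots,f_m\le\phi'$ for some $\phi'\in[1,\phi)$. For $t>m$,
\[
f_t=\nu\sum_{j<m}z_{t-1}\cdots z_{t-j}.
\]
Since $\Psi(\phi')<\phi'$, induction gives $f_t\le\phi'$ for all $t\ge1$. The same formula shows that $\bar f=\limsup_tf_t$ satisfies $\bar f\le\Psi(\bar f)$. By Step 5, $\bar f<1$. So $f_t<1$ at some finite time.

By continuity the same holds from all nearby starting points. By Step 4 these include a point of the limit orbit. By Step 3, the orbit for a large finite $L$ then enters $G$ after one thinned slot. This contradiction proves the claim.
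\end{proof}

To finish the proof of Theorem \ref{th:stages}, enlarge $m_0$ so that $z(3/2)^m/p(3/2)<1/m$ for all $m\ge m_0$. Take $m\ge m_0$, $r=1$, $a=1/2$ and $b=g(1)/(1+\zeta^m)$, and let $L$ be large. By Lemma \ref{lem:key}, the stationary chain has $f\le1$ throughout any fixed window, with probability $1-o(1)$. After the first $m$ slots of such a window, (F) and \eqref{eq:mf} give
\[
y_{t+1}\le y_t+\frac aL\big(z(3/2)^m-p(3/2)\,y_t\big)+o(1).
\]
Taking the window long enough shows that $P(y>1/m)=o(1)$. So Lemma \ref{lem:delay} applies with $x=1+1/m$. Here $z(x)\le\zeta+p(1)/m\le\zeta(1+1/m)$, and thus $z(x)^m\le e\zeta^m$. We obtain
\[
\limsup_{n\to\infty}\frac{A_p}{L}\le\frac{1+\zeta^m}{g(1)}+\frac{2}{p(2)}\Big(\frac1L+2e\zeta^m\Big).
\]
For $L\ge\zeta^{-m}$ this is the upper bound in \eqref{eq:stages}. For $m<m_0$, the choice $\xi=1$ and $q_j=1/L$ gives $A_p\to2e^{1+K}L$. This suffices once $C_+\ge\zeta^{-m_0}$.

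\section{Proof of Theorem \ref{th:avg}}\label{app:avg}
The last assertion follows from Theorem \ref{th:conv}(b). For the upper bounds, fix $r$, $a\le1/2$ and $b<e^{-a}g(1)$ such that
\begin{equation}\label{eq:choice}
(1+1/r)/b<(1+\varepsilon)e^{1+K}.
\end{equation}
Let $m\ge m_0$ and let $L$ be large. By Lemma \ref{lem:key}, Lemma \ref{lem:delay} applies with $x=3/2$. Since $E[S]\le n/L$, it gives
\[
\limsup_{n\to\infty}\rho\le\rho_0:=\frac{1/L+z(3/2)^m/a}{p(3/2)} .
\]
We can make $\rho_0$ arbitrarily small by choosing first $m$ and then $L$ large. A link rejects arrivals at a rate of at most $r\xi\rho$. Hence $E[S]\ge n\xi(1-r\rho)$, and
\begin{equation}\label{eq:pk}
\limsup_{n\to\infty}A_p\le\frac Lb\cdot\frac{1+\rho_0}{1-r\rho_0}.
\end{equation}

Consider one link in the stationary network at the end of a slot. Let $A$ be its age, so that $\bar A=E[A]$ by the ergodic theorem. Let $U$ be the age of its latest arrival, accepted or not. An interarrival time $I$ is a sum of $r$ independent geometric variables, with mean $1/\xi$ and variance at most $1/(r\xi^2)$. Therefore
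\[
E[U]=\frac{E[I(I+1)]}{2E[I]}\le\frac{(1+1/r)L}{2b}+\frac12 .
\]
We have $A=U$ unless the buffer is full or the latest arrival was rejected. The first event has probability at most $\rho$. A rejected arrival remains the latest one for $1/\xi$ slots on average, so the second event has probability at most $r\rho$. Thus $P(A\ne U)\le(1+r)\rho$.

It remains to bound the tail of $A$. Take three consecutive windows of length $\lfloor t/3\rfloor$ within the last $t$ slots. Then $A\le t$ if the buffer is empty at the end of some slot in the first window, a packet arrives in the second, and the buffer is empty at the end of some slot in the third. The second window has no arrival with probability at most $2^r(1-r\xi/2)^{\lfloor t/3\rfloor}$. For large $n$, a buffered packet is delivered in a given slot with conditional probability at least $ap(2)/L$ whenever $f\le1$. Hence
\[
P(A>t)\le C'e^{-c't/L}+tP(f>1),
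\]
where $C',c'>0$ do not depend on $m$, $L$ or $n$. In every state the delivery probability is at least $ap(L+1)/L$. So $P(A>t)$ also has a summable bound that does not depend on $n$.

Finally, $P(A>t)\le P(U>t)+\sqrt{P(A\ne U)P(A>t)}$. Summing over $t$ and using the reverse Fatou lemma gives
\begin{equation}\label{eq:av}
\limsup_{n\to\infty}\bar A\le\frac{(1+1/r)L}{2b}+\frac12+C''L\sqrt{\rho_0},
\end{equation}
with $C''$ independent of $m$ and $L$. The theorem follows from \eqref{eq:choice}, \eqref{eq:pk} and \eqref{eq:av} by choosing $m$ and then $L$ large.

\begin{thebibliography}{99}
\bibitem{kyg} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{ky} S. K. Kaul and R. D. Yates, ``Status updates over unreliable multiaccess channels,'' arXiv:1705.02521, 2017.
\bibitem{yu} O. T. Yavascan and E. Uysal, ``Analysis of slotted ALOHA with an age threshold,'' \emph{IEEE J. Sel. Areas Commun.}, 2021.
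\bibitem{chen} X. Chen, K. Gatsis, H. Hassani, and S. Saeedi Bidokhti, ``Age of information in random access channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, no. 10, 2022.
\bibitem{sata} A. Topbas, A. Li, and E. T. Ceran, ``Self-adaptive threshold ALOHA,'' arXiv:2609.14800, 2026.
\bibitem{zhan} W. Zhan \emph{et al.}, ``Peak age of information optimization of slotted Aloha: FCFS versus LCFS,'' \emph{IEEE Trans. Netw. Sci. Eng.}, 2023.
\bibitem{buratto} A. Buratto, A. Munari, and L. Badia, ``Strategic backoff of slotted ALOHA for minimal age of information,'' \emph{IEEE Commun. Lett.}, 2025.
\bibitem{sun} X. Sun, F. Zhao, H. H. Yang, W. Zhan, X. Wang, and T. Q. S. Quek, ``Optimizing age of information in random-access Poisson networks,'' arXiv:2101.00817, 2021.
\bibitem{tsa} F. Zhao, N. Pappas, C. Ma, X. Sun, T. Q. S. Quek, and H. H. Yang, ``Age-threshold slotted ALOHA for optimizing information freshness in mobile networks,'' arXiv:2312.10888, 2023.
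\bibitem{ch} A. B. Carleial and M. E. Hellman, ``Bistable behavior of ALOHA-type systems,'' \emph{IEEE Trans. Commun.}, 1975.
\bibitem{kl} L. Kleinrock and S. S. Lam, ``Packet switching in a multiaccess broadcast channel: Performance evaluation,'' \emph{IEEE Trans. Commun.}, 1975.
\bibitem{cfm} M. Cottrell, J.-C. Fort, and G. Malgouyres, ``Large deviations and rare events in the study of stochastic algorithms,'' \emph{IEEE Trans. Autom. Control}, 1983.
\bibitem{aab} A. AlAmmouri, J. G. Andrews, and F. Baccelli, ``Stability and metastability of traffic dynamics in uplink random access networks,'' arXiv:1906.04683, 2019.
\bibitem{smy} K. Sakakibara, H. Muta, and Y. Yuba, ``The effect of limiting the number of retransmission trials on the stability of slotted ALOHA systems,'' \emph{IEEE Trans. Veh. Technol.}, 2000.
\bibitem{ld} T. T. Lee and L. Dai, ``Buffered Aloha with K-exponential backoff, Part I: Stability and throughput analysis,'' arXiv:0907.4251, 2009.
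\bibitem{bmp} C. Bordenave, D. McDonald, and A. Prouti\`ere, ``Asymptotic stability region of slotted-Aloha,'' arXiv:0809.5023, 2008.
\bibitem{fw} M. I. Freidlin and A. D. Wentzell, \emph{Random Perturbations of Dynamical Systems}. Springer, 1984.
\bibitem{zh} X. Zhang and M. Haenggi, ``Random power control in Poisson networks,'' \emph{IEEE Trans. Commun.}, 2012.
\bibitem{bbm} F. Baccelli, B. B{\l}aszczyszyn, and P. M\"uhlethaler, ``An Aloha protocol for multihop mobile wireless networks,'' \emph{IEEE Trans. Inf. Theory}, 2006.
\bibitem{mcd} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989.
\end{thebibliography}
\end{document}
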